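\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}
  {\trivlist\item[\hskip\labelsep\textbf{Proof}]}
  {\hfill\rule{.3em}{1.5ex}\endtrivlist}
\newenvironment{remark*}
  {\trivlist\item[\hskip\labelsep\textbf{Remark}]}
  {\endtrivlist}

\newcommand{\E}{\mathop{\mathbb{E}}\nolimits}
\newcommand{\Prob}{\mathop{\mathbb{P}}\nolimits}
\newcommand{\sign}{\mathop{\mathrm{sign}}\nolimits}
\newcommand{\G}{\mathbf{G}}

\title{Bayesian agreement\\requires exponentially many samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Two Bayesian agents with a common prior can bring their expectations
  of a bounded quantity within $\epsilon$ of each other, with probability $1-\delta$,
  in a conversation whose length does not depend on how much they know.
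  Aaronson showed in 2004 that agents who access the prior only through conditional samples
  can simulate such a conversation at a cost exponential in a power of $1/(\epsilon\delta)$,
  and he asked whether a cost polynomial in $1/\epsilon$ and $1/\delta$ is possible.
  We show that it is not, whichever agreement protocol is simulated.
  Unless their conversation is comparable in length to their inputs,
  the agents need $\exp(\Omega((\epsilon+\delta)^{-1/4}))$ subroutine calls.
  This holds even if the simulation may be at total variation distance $0.99$
  from the Bayesian conversation.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Suppose Alice and Bob observe different features of the same random example
and wish to predict its label.
If they are Bayesians with a common prior,
$O(1/(\delta\epsilon^2))$ bits of conversation make their predictions
$\epsilon$-close with probability $1-\delta$,
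however many features there are \cite{aaronson}.
Exact conditioning on a conversation may be infeasible,
and so Aaronson \cite{aaronson} also considered agents
who can only sample examples given either agent's features and look at their labels.
He proved that they can hold a conversation statistically indistinguishable
from one that leads Bayesians to agreement.
The number of samples is again independent of the number of features,
but it is exponential in a power of $1/(\epsilon\delta)$.
He asked (\cite{aaronson}, \S5) whether it can be made polynomial in $1/\epsilon$ and $1/\delta$,
or whether a lower bound rules this out.
We prove such a lower bound.
It covers all agreement protocols,
including those designed for the prior at hand.

The model and the main result, Theorem \ref{thm:main}, are stated in \S\ref{sec:model}.
In \S\ref{sec:instances} we describe the hard instances
and split the theorem into two statements about them.
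Each agent's input encodes a point of the unit interval.
Every conversation that leads to agreement
must depend on exponentially small displacements of these points
(Proposition \ref{prop:sensitive}),
and no conversation between agents with few samples can do so
(Proposition \ref{prop:blind}).
Earlier work is discussed in \S\ref{sec:related}.
All proofs are postponed to \S\ref{sec:proofs},
and \S\ref{sec:conclusion} lists the questions that we do not answer.

The main difficulty is that agreement is a weak requirement.
The agents are not asked to learn the label,
and they are free to choose messages whose only purpose
is to make their differences cancel.
We use just one property of Bayesian predictions:
an agent's error is orthogonal to every function of what that agent knows.
The prior is chosen so that this property,
applied to the functions $s\mapsto1/(z-s)$ with complex $z$,
produces an expression that factors into a term for Alice and a term for Bob.
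Each factor can then be bounded below by its imaginary part,
in which no cancellation is possible.

\section{Agreement and its simulation}
\label{sec:model}

An \emph{instance} with $n$-bit inputs is a pair $(D,f)$,
where the \emph{prior} $D$ is a probability distribution on $\{0,1\}^n\times\{0,1\}^n$
and $f$ maps this set to $[0,1]$.
The agents interact as follows.

\bigskip

\noindent
\textsc{Conversation of length $\ell$}\nopagebreak

\noindent
Nature draws $(x,y)$ from $D$, shows $x$ to Alice, and shows $y$ to Bob.\\
FOR $i=1,\dots,\ell$:\\
\hspace*{2em}The agent whose turn it is announces $\tau_i\in\{0,1\}$.\\
END FOR.

\bigskip

\noindent
The turn is determined by the bits announced so far,
and $\tau:=(\tau_1,\dots,\tau_\ell)$ is the \emph{transcript}.
A \emph{protocol} specifies each bit as a function of the speaker's input,
the speaker's private coins, and the earlier bits.
It may depend on the instance in any way.
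Grouping the conditional probabilities of the bits by speaker, we obtain
\begin{equation}\label{eq:product}
  \Prob(\tau\mid x,y)=A_\tau(x)B_\tau(y)
\end{equation}
for some non-negative functions $A_\tau$ and $B_\tau$.

A protocol is an \emph{$(\epsilon,\delta)$-agreement protocol} for $(D,f)$
if there is an $m\le\ell$ such that
\begin{equation}\label{eq:agreement}
  \Prob\Bigl(
    \bigl|
      \E(f\mid x,\tau_1,\dots,\tau_m)-\E(f\mid y,\tau_1,\dots,\tau_m)
    \bigr|>\epsilon
  \Bigr)
  \le\delta.
\end{equation}

\subsection*{Sampling agents}

A \emph{sampling strategy} is a pair of randomized algorithms
that conduct the conversation without being told the instance.
Each of them can call three subroutines:
\begin{itemize}
\item
  given any $x'$, draw $y'$ from $D(\cdot\mid x')$;
\item
  given any $y'$, draw $x'$ from $D(\cdot\mid y')$;
\item
  given any $x'$ and $y'$, return $f(x',y')$.
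\end{itemize}
The draws use fresh randomness, and only the caller sees the answer.
The \emph{cost} of the strategy is the largest number of calls that either algorithm can make.
All other computation is free,
and we allow the two algorithms to share random coins.

We write $\|\cdot-\cdot\|$ for the total variation distance,
normalized to take values in $[0,1]$.
A sampling strategy \emph{simulates} a protocol on $(D,f)$ \emph{with bias $\zeta$}
if the two distributions of $(x,y,\tau)$ are at distance at most $\zeta$.
Equivalently, a computationally unbounded referee
who knows the instance and sees both inputs and the transcript
has advantage at most $\zeta$ in telling them apart.
This is the criterion of \cite{aaronson}.
It is shown there that, for each fixed $\zeta>0$,
one sampling strategy simulates an $(\epsilon,\delta)$-agreement protocol on every instance.
Its length is polynomial in $1/(\epsilon\delta)$,
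its cost is exponential in such a polynomial,
and neither depends on $n$.

\subsection*{Lower bound}

\begin{theorem}\label{thm:main}
  For every $\zeta\in[0,1)$ there is a $c>0$ with the following property.
  Let $\epsilon,\delta>0$, $\epsilon+\delta\le c$, and $n\ge(\epsilon+\delta)^{-1/4}$.
  Suppose a sampling strategy of length at most $n/3$
  simulates with bias $\zeta$, on every instance with $n$-bit inputs,
  some $(\epsilon,\delta)$-agreement protocol for that instance.
  Then its cost is at least
  \begin{equation*}
    \exp\left(c\,(\epsilon+\delta)^{-1/4}\right).
  \end{equation*}
\end{theorem}
Some restriction on the length is needed,
since agents who exchange their inputs agree exactly.
Taking $\delta=\epsilon$ and combining the theorem with the upper bound of \cite{aaronson},
we find that for large $n$ and fixed $\zeta\in(0,1)$
the smallest possible cost is $\exp(\epsilon^{-\Theta(1)})$.
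Taking $\epsilon=\delta=n^{-4}$,
we find that the agents must either exchange more than $n/3$ bits
or make $2^{\Omega(n)}$ calls.

A sampling strategy that uses only private coins is itself a protocol on each instance,
and it simulates that protocol with bias $0$.
This gives a consequence that involves no referee.
\begin{corollary}\label{cor:calibration}
  There is a $c>0$ with the following property.
  Let $0<\xi\le c$ and $n\ge\xi^{-1/8}$.
  Consider a sampling strategy with private coins and length at most $n/3$,
  and a forecast $\mu=\mu(\tau)$ determined by its transcript.
  Suppose that, on every instance with $n$-bit inputs,
  \begin{equation*}
    \bigl|\E\bigl((f-\mu)\,h(x,\tau)\bigr)\bigr|\le\xi
    \quad\text{and}\quad
    \bigl|\E\bigl((f-\mu)\,h(y,\tau)\bigr)\bigr|\le\xi
  \end{equation*}
  for all functions $h$ with values in $[-1,1]$.
  Then the cost of the strategy is at least $\exp(c\,\xi^{-1/8})$.
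\end{corollary}

\section{Comparisons at many scales}
\label{sec:instances}

Fix $\kappa\in(0,1/2]$ and an integer $k$ such that $2^{-k}\le\kappa^2/3$;
in particular, $k\ge4$.
Put
\begin{equation*}
  w:=2^{-k},\qquad
  \eta:=w^2,\qquad
  M:=w^{-6},\qquad
  \gamma:=\frac{\kappa^3}{k^2},\qquad
  \lambda:=\frac{\gamma}{4k}.
\end{equation*}
Divide $[0,1]$ into $M$ equal \emph{cells},
and let $\G$ be the set of their midpoints.
Also divide $[0,1]$ into $1/w$ \emph{blocks} of length $w$,
and let $B(s)$ be the block containing $s\in\G$.
The kernel
\begin{equation*}
  K(s,t):=\frac{1}{\max(|s-t|,\eta)},
  \qquad s,t\in[0,1],
\end{equation*}
defines a symmetric transition matrix $p$ on $\G$ by
\begin{equation*}
  p(s,t):=\frac{\lambda K(s,t)}{M}
  \quad(t\ne s),
  \qquad
  p(s,s):=1-\sum_{t\ne s}p(s,t).
\end{equation*}
Indeed, $p(s,s)\ge1-\gamma$, because
\begin{equation}\label{eq:row}
  \sum_{t\ne s}p(s,t)
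  \le
  2\lambda\int_0^1\frac{dr}{\max(r,\eta)}
  =
  2\lambda(1+2k\ln2)
  \le
  \gamma.
\end{equation}

Let $n\ge6k$.
A \emph{table} is a map $\{0,1\}^n\to\G$ that takes each value exactly $2^n/M$ times.
Two tables $\alpha$ and $\beta$ define the instance
\begin{equation}\label{eq:instance}
  D(x,y):=\frac{M}{4^n}\,p\bigl(\alpha(x),\beta(y)\bigr),
  \qquad
  f(x,y):=\frac{1+\sign(\alpha(x)-\beta(y))}{2},
\end{equation}
where $\sign0:=0$.
We call $S:=\alpha(x)$ and $T:=\beta(y)$ the agents' \emph{positions}.
Each position is uniform on $\G$, and the two usually coincide.
When they do not, their distance is spread over all scales between $\eta$ and $1$,
and $f$ says which position is higher.

\subsection*{Agreement needs fine resolution}

Suppose both agents are at the same point in the upper part of the interval.
Each of them thinks that, if the positions differ, the other agent is probably lower.
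Their expectations of $f$ therefore differ by an amount of order $\lambda$.
If they confirm that both positions lie in some subinterval,
the same difference reappears inside it,
since $K$ gives equal weight to all scales.
The next proposition shows that no other choice of messages avoids this descent.

For a protocol and $s\in\G$,
let $\pi_s$ be the distribution of the transcript given $S=T=s$.
\begin{proposition}\label{prop:sensitive}
  Let $\epsilon+\delta\le\kappa^5/k^4$.
  For all tables $\alpha,\beta$,
  every $(\epsilon,\delta)$-agreement protocol for (\ref{eq:instance}),
  and every family $(q_B)$ of distributions of transcripts indexed by the blocks,
  \begin{equation*}
    \frac1M\sum_{s\in\G}\bigl\|\pi_s-q_{B(s)}\bigr\|\ge1-15\kappa.
  \end{equation*}
\end{proposition}
There is no restriction on the length of the protocol here.

\subsection*{Sampling gives only coarse resolution}

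Sampling agents can compare the positions of any two inputs they hold,
but they have no exact way to measure distances.
For a sampling strategy and $s\in\G$,
let $\sigma_s$ be the distribution of its transcript given $S=T=s$.
\begin{proposition}\label{prop:blind}
  There is an absolute constant $C$ with the following property.
  Let $n\ge24k$ and $Q\ge1$.
  For every sampling strategy of length at most $n/3$ and cost at most $Q$,
  there are tables $\alpha,\beta$ and distributions $(q_B)$ such that,
  on the instance (\ref{eq:instance}),
  \begin{equation*}
    \frac1M\sum_{s\in\G}\bigl\|\sigma_s-q_{B(s)}\bigr\|\le CQ\sqrt{w}.
  \end{equation*}
\end{proposition}

\begin{remark*}
  The instances (\ref{eq:instance}) are easy for agents who know the tables.
  Two $6k$-bit numbers can be compared with error probability $\epsilon\delta/2$
  using $O(\log(k/(\epsilon\delta)))$ bits \cite{nisan,newman}.
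  After that, each agent's expectation is within $\epsilon\delta/2$
  of the announced value of $f$ on average,
  and (\ref{eq:agreement}) follows from Markov's inequality.
  So the exponential cost in Theorem \ref{thm:main}
  arises on instances where Bayesians need only a logarithmic number of bits.
\end{remark*}

\section{Bayesian and tractable agreement}
\label{sec:related}

Aumann \cite{aumann} proved that posteriors which are common knowledge coincide,
and Geanakoplos and Polemarchakis \cite{gp} showed
that repeatedly announcing them leads to this state.
Their bounds on the number of announcements grow with the state space.
Aaronson's paper \cite{aaronson}, which removed this dependence
for both communication and computation, is the closest to ours.
Its only lower bound valid for all protocols
is $\Omega(\log(1/\epsilon))$ bits of communication.
Nayebi \cite{nayebi} extends the sampling simulation
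to many agents and tasks without a common prior, again at exponential cost.
H\k{a}z\l{}a et al.\ \cite{hazla} prove that computing Bayesian opinions
in a large network is PSPACE-hard;
there the rule for exchanging opinions is prescribed and the number of agents grows.
We know of no earlier superpolynomial lower bound on the cost
that holds for two agents with a common prior and a free choice of protocol.

\subsection*{Relaxations of Bayesian rationality}

Recent work in learning theory obtains efficient agreement by asking less of the agents.
Collina et al.\ \cite{tractable} replace Bayesian updating by conversation calibration,
a condition related to multicalibration \cite{multicalibration}.
It requires a forecast to be unbiased given its own value
and the other agent's latest forecast.
Corollary \ref{cor:calibration} shows that, in the sampling model,
some relaxation is unavoidable:
a common forecast cannot be made unbiased at polynomial cost
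against all tests based on the conversation and one agent's input.
Other papers study when agreement implies accuracy \cite{fnw,collaborative},
or design efficient conversations for the utility of a joint decision \cite{bedaywi}.

\subsection*{Sources of the techniques}

Playing the two agents' orthogonality relations against each other
is the mechanism of no-trade theorems \cite{milgrom},
and it is used in \cite{collaborative} to deduce accuracy from agreement.
Our tests differ in depending on the transcript
through the Cauchy transforms of the two factors in (\ref{eq:product}).
The partial fraction identity (\ref{eq:fractions}) below
is the algebra behind Cotlar's product formula for the Hilbert transform \cite{cotlar}.
Combining (\ref{eq:product}) with the Hellinger affinity
is standard in communication complexity \cite{bjks},
and hiding a structure behind random names is standard
in black-box lower bounds \cite{shoup}.

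\section{Proofs}
\label{sec:proofs}

All constants implicit in $O(\cdot)$ are absolute.

\subsection*{Proof of Proposition \ref{prop:sensitive}}

Passing to a prefix of the transcript cannot increase total variation distances,
so we may assume that $m=\ell$ in (\ref{eq:agreement}).

Given $(S,T)=(s,t)$, the inputs are independent
and uniform on $\alpha^{-1}(s)$ and $\beta^{-1}(t)$.
Let $u_\tau(s)$ and $v_\tau(t)$ be the averages of $A_\tau$ and $B_\tau$ over these sets.
By (\ref{eq:product}),
\begin{equation}\label{eq:joint}
  \Prob(S=s,T=t,\tau)=\frac{p(s,t)}{M}\,u_\tau(s)v_\tau(t),
  \qquad
  \sum_\tau u_\tau(s)v_\tau(t)=1,
\end{equation}
and $\pi_s(\tau)=u_\tau(s)v_\tau(s)$.

Set $g:=2f-1=\sign(S-T)$ and
\begin{equation*}
  a:=\E(g\mid x,\tau),
  \qquad
  b:=\E(g\mid y,\tau).
\end{equation*}
The distribution of $T$ given $(x,\tau)$ is proportional to $p(S,\cdot)v_\tau(\cdot)$,
so we can write $a=a_\tau(S)$, and similarly $b=b_\tau(T)$.
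(These functions are set to $0$ at arguments of probability zero.)
By (\ref{eq:agreement}) and (\ref{eq:row}),
\begin{equation}\label{eq:facts}
  \Prob(|a-b|>2\epsilon)\le\delta,
  \qquad
  \max(\E|a|,\E|b|)\le\E|g|=\Prob(S\ne T)\le\gamma.
\end{equation}

We will restrict attention to the situations in which $a$ and $b$ are both small.
Put
\begin{equation*}
  R:=\frac{\gamma}{\kappa}=\frac{\kappa^2}{k^2},
  \qquad
  \chi(r):=\max\left(0,1-\frac{|r|}{R}\right),
\end{equation*}
so that the assumption of the proposition reads $\epsilon+\delta\le R\gamma$.
The following lemma is the only place where agreement is used.
\begin{lemma}\label{lem:tests}
  Let $\phi_\tau:\G\to\mathbb{C}$ satisfy $|\phi_\tau|\le L$ for all $\tau$, and let
  \begin{equation*}
    I:=\E\Bigl(g\,\chi(a)\chi(b)\bigl(\phi_\tau(S)-\phi_\tau(T)\bigr)\Bigr).
  \end{equation*}
  Then $|I|\le6LR\gamma$.
\end{lemma}
\begin{proof}
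  The function $H(r):=r\chi(r)^2$ is $1$-Lipschitz, and $|H|\le R$.
  By the definition of $a$ and $b$,
  \begin{align*}
    \E\bigl(g\,\chi(a)^2\phi_\tau(S)\bigr)&=\E\bigl(H(a)\phi_\tau(S)\bigr),\\
    \E\bigl(g\,\chi(b)^2\phi_\tau(T)\bigr)&=\E\bigl(H(b)\phi_\tau(T)\bigr).
  \end{align*}
  Hence
  \begin{multline*}
    I
    =
    \E\bigl(H(a)\phi_\tau(S)-H(b)\phi_\tau(T)\bigr)\\
    +
    \E\Bigl(
      g\,\bigl(\chi(b)-\chi(a)\bigr)
      \bigl(\chi(a)\phi_\tau(S)+\chi(b)\phi_\tau(T)\bigr)
    \Bigr).
  \end{multline*}
  The first integrand has modulus at most $2\epsilon L$
  when $S=T$ and $|a-b|\le2\epsilon$.
  On the complementary event, whose probability is at most $\gamma+\delta$,
  its modulus is at most $2RL$.
  The second integrand vanishes when $S=T$,
  has modulus at most $4\epsilon L/R$ when $|a-b|\le2\epsilon$,
  and always has modulus at most $2L$.
  Since $\gamma/R\le1/2$ and $R\le1$, (\ref{eq:facts}) gives
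  \begin{equation*}
    |I|
    \le
    L\left(2\epsilon+2R(\gamma+\delta)+\frac{4\epsilon\gamma}{R}+2\delta\right)
    \le
    L\bigl(4(\epsilon+\delta)+2R\gamma\bigr),
  \end{equation*}
  which is at most $6LR\gamma$.
\end{proof}

We now choose the tests.
Let
\begin{equation*}
  \tilde u_\tau(s):=u_\tau(s)\chi(a_\tau(s)),
  \qquad
  \tilde v_\tau(t):=v_\tau(t)\chi(b_\tau(t)).
\end{equation*}
For each block $B$, let $z_B$ be the complex number
whose real part is the midpoint of $B$ and whose imaginary part is $w$.
Define
\begin{equation*}
  U_{\tau,B}:=\frac1M\sum_{s\in\G}\frac{\tilde u_\tau(s)}{z_B-s},
  \qquad
  V_{\tau,B}:=\frac1M\sum_{t\in\G}\frac{\tilde v_\tau(t)}{z_B-t}.
\end{equation*}
Choose $\omega_{\tau,B}$ of modulus $1$
such that $\omega_{\tau,B}U_{\tau,B}V_{\tau,B}=|U_{\tau,B}V_{\tau,B}|$,
and set
\begin{equation*}
  \phi_\tau(s):=w\sum_B\frac{\omega_{\tau,B}}{z_B-s}.
\end{equation*}
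We always have $|z_B-s|\ge w$.
If $B$ is $j\ge1$ blocks away from $B(s)$,
then $|z_B-s|^2\ge((j-\frac12)^2+1)w^2\ge\frac45j^2w^2$.
Therefore, for every $s\in\G$,
\begin{equation}\label{eq:sums}
  \sum_B\frac{w}{|z_B-s|}\le1+\sqrt5\,(1+k\ln2)\le4k,
  \qquad
  \sum_B\frac{w^2}{|z_B-s|^2}\le1+\frac{5\pi^2}{12}\le6.
\end{equation}
So Lemma \ref{lem:tests} applies with $L=4k$ and yields
\begin{equation}\label{eq:I-small}
  \frac{|I|}{\lambda}\le96k^2R=96\kappa^2.
\end{equation}

Next we compute $I$.
Let $d(s,t):=|s-t|K(s,t)=\min(1,|s-t|/\eta)$.
The identity
\begin{equation}\label{eq:fractions}
  \frac{1}{z-s}-\frac{1}{z-t}=\frac{s-t}{(z-s)(z-t)}
\end{equation}
and (\ref{eq:joint}) give
\begin{equation*}
  \frac{I}{\lambda}
  =
  w\sum_B\sum_\tau
  \frac{\omega_{\tau,B}}{M^2}
  \sum_{s,t\in\G}
  d(s,t)\,
  \frac{\tilde u_\tau(s)\tilde v_\tau(t)}{(z_B-s)(z_B-t)}.
\end{equation*}
If $d$ is replaced by $1$,
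the right-hand side becomes $w\sum_B\sum_\tau|U_{\tau,B}V_{\tau,B}|$.
The replacement affects only the pairs with $|s-t|<\eta$,
of which there are at most $2\eta M^2$.
For each pair we have $\sum_\tau\tilde u_\tau(s)\tilde v_\tau(t)\le1$ by (\ref{eq:joint}),
and $\sum_B|z_B-s|^{-1}|z_B-t|^{-1}\le6/w^2$
by (\ref{eq:sums}) and the Cauchy--Schwarz inequality.
So the replacement changes the right-hand side by at most $12\eta/w=12w\le4\kappa^2$.
Together with (\ref{eq:I-small}) this shows that
\begin{equation}\label{eq:UV}
  w\sum_B\sum_\tau|U_{\tau,B}V_{\tau,B}|\le100\kappa^2.
\end{equation}

Let $\bar u_{\tau,B}$ and $\bar v_{\tau,B}$ be the averages
of $\tilde u_\tau$ and $\tilde v_\tau$ over the $wM$ points of $\G\cap B$.
As $|z_B-s|^2\le\frac54w^2$ for $s\in B$,
\begin{equation*}
  |U_{\tau,B}|
  \ge
  |\mathrm{Im}\,U_{\tau,B}|
  =
  \frac1M\sum_{s\in\G}\frac{w\,\tilde u_\tau(s)}{|z_B-s|^2}
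  \ge
  \frac45\,\bar u_{\tau,B},
\end{equation*}
and likewise $|V_{\tau,B}|\ge\frac45\bar v_{\tau,B}$.
Thus (\ref{eq:UV}) implies
\begin{equation}\label{eq:averages}
  \left(w\sum_B\sum_\tau\bar u_{\tau,B}\bar v_{\tau,B}\right)^{1/2}
  \le
  12.5\,\kappa.
\end{equation}

It remains to convert (\ref{eq:averages}) into a statement about distances.
Put $\tilde\pi_s(\tau):=\tilde u_\tau(s)\tilde v_\tau(s)\le\pi_s(\tau)$.
For $s\in B$,
\begin{multline}\label{eq:overlap}
  1-\|\pi_s-q_B\|
  =
  \sum_\tau\min\bigl(\pi_s(\tau),q_B(\tau)\bigr)\\
  \le
  \sum_\tau\bigl(\pi_s(\tau)-\tilde\pi_s(\tau)\bigr)
  +
  \sum_\tau\sqrt{\tilde\pi_s(\tau)q_B(\tau)}.
\end{multline}
We have $1-\chi(a)\chi(b)\le(|a|+|b|)/R$
and $\Prob(S=T=s)\ge(1-\gamma)/M$.
By (\ref{eq:facts}), the average over $s\in\G$
of the first sum on the right of (\ref{eq:overlap}) is therefore at most
\begin{equation*}
  \frac{\E|a|+\E|b|}{(1-\gamma)R}
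  \le
  \frac{2\kappa}{1-\gamma}
  \le
  2.5\,\kappa.
\end{equation*}
By two applications of the Cauchy--Schwarz inequality,
the average of the second sum over $s\in\G\cap B$ is at most
\begin{equation*}
  \sum_\tau\sqrt{\bar u_{\tau,B}\bar v_{\tau,B}\,q_B(\tau)}
  \le
  \left(\sum_\tau\bar u_{\tau,B}\bar v_{\tau,B}\right)^{1/2}.
\end{equation*}
By Jensen's inequality and (\ref{eq:averages}),
the average of the last expression over the $1/w$ blocks is at most $12.5\,\kappa$.
Adding the two bounds proves the proposition.

\subsection*{Proof of Proposition \ref{prop:blind}}

Choose the tables $\alpha$ and $\beta$ independently and uniformly at random.
In this proof $\E$ denotes the expectation over this choice.
We may assume that $Q$ is an integer and $Q\sqrt w\le1$.

The arguments of the tables will be called \emph{names};
an argument of $\alpha$ and an argument of $\beta$ always count as different names.
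Given the tables, $\sigma_s$ is generated by the following \emph{real experiment}.
To \emph{issue} a name at position $t$
is to draw it uniformly from the preimage of $t$ under the appropriate table.
Each agent is first issued an input at position $s$.
A sampling call \emph{reads} the position of its argument,
makes one step according to $p$,
and issues a name at the resulting position.
A call to $f$ reads two positions and compares them.

The \emph{private experiment} differs in one respect.
Each agent's calls are answered from that agent's own copy of the tables.
To issue a name at position $t$, we draw it uniformly from $\{0,1\}^n$
and overwrite its entry in that copy by $t$.
Let $\sigma^*_s$ be the resulting distribution of the transcript, given the original tables.
The first lemma says that a short conversation cannot tell the two experiments apart.

\begin{lemma}\label{lem:names}
  For every $s\in\G$ and every transcript $\tau$,
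  \begin{equation*}
    \E\bigl(\sigma_s(\tau)-\sigma^*_s(\tau)\bigr)^2=O\bigl(Q^2M2^{-n}\bigr).
  \end{equation*}
\end{lemma}
\begin{proof}
  A \emph{trial} consists of drawing the shared coins and performing two \emph{runs}.
  In the first, Alice is run alone, with Bob's bits taken from $\tau$.
  In the second, Bob is run alone, with Alice's bits taken from $\tau$.
  A run stops if the agent announces a bit that differs from the corresponding bit of $\tau$,
  and the trial \emph{succeeds} if this happens in neither run.
  Given the tables, a real trial succeeds with probability $\sigma_s(\tau)$
  and a private trial with probability $\sigma^*_s(\tau)$.
  So each of
  \begin{equation}\label{eq:moments}
    \E\,\sigma_s(\tau)^2,
    \qquad
    \E\,\sigma_s(\tau)\sigma^*_s(\tau),
    \qquad
    \E\,\sigma^*_s(\tau)^2
  \end{equation}
  is the probability that two trials, independent given the tables, both succeed.
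  We compare each such pair of trials with a \emph{reference pair}:
  two private trials in which the entries of $\alpha$ and $\beta$
  are instead independent and uniform on $\G$.

  Perform the four runs of a pair one after another.
  They \emph{touch} (read or issue) a name at most $N:=8Q+4$ times.
  We may assume that $NM\le2^{n-1}$, as otherwise the lemma is trivial.
  A \emph{clash} occurs if an issued name was touched earlier in the same run,
  or is touched at any time in another run.
  In the reference pair, each issued name is uniform given the past,
  and the names issued in one run have no influence on the other runs.
  So a clash has probability at most $2N^22^{-n}$ there.

  Now take any of the three pairs in (\ref{eq:moments}).
  Reveal an entry of the original tables only when it is read,
  or when its name is issued in a real run.
  A real run issues each name at the required position with the same probability $M2^{-n}$.
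  Hence, given the history, the tables are uniform
  among those consistent with the revealed entries.
  This has two consequences.
  \begin{itemize}
  \item
    When an unrevealed entry is read,
    its distribution is within $O(N2^{-n})$ of the uniform distribution on $\G$.
  \item
    A name issued in a real run has an unrevealed entry
    with probability at least $1-NM2^{-n}$,
    and in that case it is uniform among such names, by symmetry.
    So its distribution is within $O(NM2^{-n})$ of the uniform distribution on $\{0,1\}^n$.
  \end{itemize}
  Until a clash occurs, it makes no difference
  whether the position of an issued name is recorded for all runs or for one.
  We can therefore couple the pair with the reference pair, step by step,
  so that they behave identically except with probability $O(N^2M2^{-n})$.
  The three numbers (\ref{eq:moments}) are thus within $O(Q^2M2^{-n})$ of a common value,
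  and expanding the square completes the proof.
\end{proof}

There are at most $2^{n/3}$ transcripts, $M=2^{6k}$, and $n\ge24k$.
So Lemma \ref{lem:names} gives
\begin{equation}\label{eq:real-private}
  \E\,\|\sigma_s-\sigma^*_s\|
  =
  O\bigl(Q\,2^{3k-n/6}\bigr)
  =
  O(Qw).
\end{equation}

In the private experiment the issued names are independent of their positions,
and the agents learn about positions only through comparisons.
They can, however, use names that were never issued to them as common reference points.
Together they read at most $2Q$ entries of each original table.
By exchangeability, we may draw in advance the values to be given
to the first, second, \dots, $2Q$th distinct entry read from each table.
Let $\Lambda$ consist of these values and the points $0$ and $1$.
Let $\theta(s)$ be the probability that $\Lambda$ meets the interval $(s-\sqrt w,s+\sqrt w)$.
The distribution of $\Lambda$ does not depend on $s$, and $|\Lambda|\le4Q+2$, so
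\begin{equation}\label{eq:theta}
  \frac1M\sum_{s\in\G}\theta(s)=O(Q\sqrt w).
\end{equation}

\begin{lemma}\label{lem:deform}
  If $s,t\in\G$ lie in the same block, then
  \begin{equation*}
    \E\,\|\sigma^*_s-\sigma^*_t\|\le\theta(s)+O(Q\sqrt w).
  \end{equation*}
\end{lemma}
\begin{proof}
  The left-hand side is the distance between the distributions of $(\alpha,\beta,\tau)$
  in the private experiments started at $s$ and at $t$.
  Define the \emph{record} of an experiment to be its transcript
  together with the entries read from the original tables.
  Given the record, the tables are uniform among those consistent with it.
  So it suffices to couple the two records.
  We use the same values drawn in advance throughout.

  First we pass to continuous positions.
  In the \emph{continuous experiment},
  a step from $r\in[0,1]$ moves to a new point $r'\in[0,1]$
  with density $\lambda K(r,r')$,
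  and stays at $r$ with the remaining probability.
  (The density has total mass at most $\gamma$, as in (\ref{eq:row}).)
  Everything else is as in the private experiment.
  Moving both arguments of $K$ to the midpoints of their cells
  changes $K$ by at most $\eta^{-2}/M=w^2$.
  Hence a continuous step followed by rounding to $\G$
  is within distance $w^2$ of a step of $p$ from the rounded point.
  Rounding preserves all comparisons unless a new point falls in a cell
  that contains an earlier position or a point of $\Lambda$.
  This has probability $O(Q/(\eta M))=O(Qw^4)$ at each step.
  There are at most $2Q$ steps.
  So, for any starting point in $\G$,
  the records of the private and continuous experiments
  are within distance $O(Qw^2+Q^2w^4)=O(Qw^2)$.

  Now suppose that $\Lambda$ does not meet $(s-\sqrt w,s+\sqrt w)$.
  Let $\psi$ be the increasing bijection of $[0,1]$
  that is the identity outside this interval,
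  maps $s$ to $t$,
  and is linear on $[s-\sqrt w,s]$ and on $[s,s+\sqrt w]$.
  As $|s-t|\le w$, its slopes lie in $[1-\sqrt w,1+\sqrt w]$.
  Therefore, for all $r$ and almost all $r'$,
  \begin{equation*}
    \frac{1-\sqrt w}{1+\sqrt w}
    \le
    \frac{K(\psi(r),\psi(r'))\,\psi'(r')}{K(r,r')}
    \le
    \frac{1+\sqrt w}{1-\sqrt w}.
  \end{equation*}
  It follows that the image under $\psi$ of a step from $r$
  is within distance $O(\sqrt w)$ of a step from $\psi(r)$.

  Run the continuous experiments from $s$ and from $t$
  with the same coins and the same issued names.
  Couple their steps so that each position in the second experiment
  is the image under $\psi$ of the corresponding position in the first.
  This relation holds for the inputs,
  and it holds for the entries of the original tables because $\psi$ fixes $\Lambda$.
  It fails at some step with probability $O(Q\sqrt w)$.
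  While it holds, all comparisons have the same outcomes, since $\psi$ is increasing.
  The agents then make the same calls and announce the same bits,
  and the two records coincide.
\end{proof}

Let $q_B$ be the average of $\sigma^*_t$ over $t\in\G\cap B$.
By (\ref{eq:real-private}), Lemma \ref{lem:deform}, (\ref{eq:theta}),
and the convexity of the distance,
\begin{equation*}
  \E\,\frac1M\sum_{s\in\G}\bigl\|\sigma_s-q_{B(s)}\bigr\|=O(Q\sqrt w).
\end{equation*}
Some choice of the tables does at least as well as the expectation.

\subsection*{Proof of Theorem \ref{thm:main}}

Put
\begin{equation*}
  \kappa:=\frac{1-\zeta}{17},
  \qquad
  k:=\left\lfloor\kappa^{5/4}(\epsilon+\delta)^{-1/4}\right\rfloor.
\end{equation*}
If $\epsilon+\delta$ is small enough in terms of $\zeta$, then $2^{-k}\le\kappa^2/3$.
We also have $\epsilon+\delta\le\kappa^5/k^4$,
and $n\ge24k$ because $17^{5/4}>24$.
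Let $Q$ be the larger of $1$ and the cost of the strategy.
Take the tables and the distributions $(q_B)$ from Proposition \ref{prop:blind},
and consider the $(\epsilon,\delta)$-agreement protocol
that the strategy simulates on the instance (\ref{eq:instance}).

Replacing $(x,y,\tau)$ by $(S,T,\tau)$ does not increase the distance
between the two distributions,
and $(S,T)$ is distributed identically under both.
Keeping only the terms with $S=T$
and using Propositions \ref{prop:sensitive} and \ref{prop:blind}, we obtain
\begin{equation*}
  \zeta
  \ge
  \frac{1-\gamma}{M}\sum_{s\in\G}\|\pi_s-\sigma_s\|
  \ge
  1-\gamma-15\kappa-CQ\sqrt w
  \ge
  1-16\kappa-CQ2^{-k/2}.
\end{equation*}
Since $\zeta=1-17\kappa$, this gives $Q\ge\kappa2^{k/2}/C$.
For a sufficiently small $c=c(\zeta)$ and all $\epsilon+\delta\le c$,
the last expression is at least $\exp(c(\epsilon+\delta)^{-1/4})$.
In particular it exceeds $1$, so $Q$ is the cost.

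\subsection*{Proof of Corollary \ref{cor:calibration}}

Taking $h(x,\tau):=\sign(\E(f\mid x,\tau)-\mu)$
shows that $\E|\E(f\mid x,\tau)-\mu|\le\xi$,
and the same holds for Bob.
So the two conditional expectations are within $2\xi$ of each other on average.
By Markov's inequality, the strategy is an $(\epsilon,\delta)$-agreement protocol
on every instance, with $\epsilon=\delta=\sqrt{2\xi}$.
Apply Theorem \ref{thm:main} with $\zeta=0$.

\section{Conclusion}
\label{sec:conclusion}

Bayesian agreement is cheap in communication,
but for agents who know the prior only through samples
it has exponential cost in the worst case.
We have not determined the power in the exponent.
Our lower bound is far from the upper bound of \cite{aaronson},
and it is compatible with the intermediate target $2^{O(1/(\delta\epsilon^2))}$
also mentioned there.

Theorem \ref{thm:main} needs both $\epsilon$ and $\delta$ to be small,
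because the disagreement in our instances is created by rare examples.
It says nothing when one of the two is fixed.
In particular, it does not decide whether a cost polynomial in $1/\epsilon$
is enough for $\delta=1/2$.

The proof of Proposition \ref{prop:sensitive}
depends on the product form (\ref{eq:product}),
which fails when the agents talk through a trusted mediator.
We do not know whether a mediator can reduce the cost to a polynomial.

\end{document}
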